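# The Accuracy of Random Elemental Subsets in Large Two-Way Tables

Claude

*Autonomous unpublished manuscript*

Least trimmed estimators for contingency tables are computed in practice by keeping the best of $K$ random elemental fits. This article determines how the accuracy of the result depends on $K$ for the independence model in a large $r\times c$ table. The setting is the Gaussian large-count limit, with equal cell probabilities and bounded aspect ratio. Let $p=r+c-1$, and take the variance of one logged count as the unit. If $K\to\infty$ and $\ln K=o(p)$, the mean squared error of the fitted logged counts is asymptotic to $[2Jrc/\{(r+c)\ln K\}]^{1/2}$, where $J$ is the infimum of the second-order Fisher information over densities of unit variance. No other rule for choosing among the same fits does asymptotically better. The computed estimator is consistent if and only if $\ln K/p\to\infty$, although the exact estimator is asymptotically efficient. In contrast, 22 subsets protect with probability .99 against any fixed set of outlying cells below the maximal breakdown point, and on clean data two refitting steps restore full efficiency.

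**Key Words:** Branching random walk; Fisher information; Least trimmed squares; Small deviations; Uniform spanning tree.

## 1. INTRODUCTION

Shane and Simonoff (2001) adapted the least median and least trimmed squares estimators of Rousseeuw (1984) to loglinear models. To compute them, they drew random sets of $p$ cells, discarded the singular ones, fitted each remaining set exactly, and kept the fit with the smallest criterion. In their small tables it made almost no difference whether 500, 1,000 or 1,500 subsets were used. This raises a question: how accurate is the estimator that is actually computed, as a function of the number of subsets and the size of the table?

Hawkins (1993) studied elemental approximations in regression. Hawkins and Olive (2002) showed that, for fixed $p$, a bounded number of subsets gives an inconsistent estimator, and obtained the rate $K^{-1/p}$ for the best of $K$ fits. Adrover and Bianco (1995) studied the convergence of resampled $\tau$-estimates. Dereziński and Warmuth (2017) bounded the expected residual sum of squares of one volume-sampled elemental fit by $p+1$ times the least squares value. These results do not describe the best of $K$ fits when $p$ grows and $\ln K=o(p)$, which is the practical situation in a large table. Extrapolating the fixed-$p$ rate suggests a bounded error there, but the error in fact diverges.

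The reason is that the nonsingular elemental subsets of a two-way table are spanning trees (see Kuhnt, Rapallo, and Rehage 2014), and errors accumulate along their paths. The parameter errors form a random walk indexed by a random tree, whose typical spread is of order $p^{1/4}$ (Aldous 1993). Dembo, Mörters, and Sheffield (2005) gave large deviation principles for tree-indexed Markov chains, for probabilities exponentially small in the size of the tree. Here the sharp probability is needed at all scales between these two, and it is needed conditionally on the data, since all $K$ fits use the same table.

The answer involves $\int f''^2/f$, the second-order Fisher information of Lions and Toscani (1995) and Bobkov (2024). Its appearance is suggested by the second-order diffusion that Chapuy and Marckert (2022) proposed for the density of the labels of a large random tree, although the proofs here do not use that description.

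Section 2 gives the accuracy and breakdown results. Section 3 describes a remedy, and Section 4 gives a numerical illustration. Proofs are in the appendix.

## 2. ELEMENTAL FITS IN A TWO-WAY TABLE

### 2.1 DEFINITIONS

Consider the independence model for an $r\times c$ table, and write
$$n=r+c,\qquad p=n-1,\qquad d=rc,\qquad m=rc/n.$$
Limits are taken as $r\to\infty$ with $r\le c\le\Lambda r$ for a fixed $\Lambda$. The letter $C$ denotes positive constants whose values may change from line to line.

If the counts $N_{ij}$ are independent Poisson variables with common mean $e$, the quantities $e^{1/2}(\ln N_{ij}-\ln e)$ converge, as $e\to\infty$, to independent standard normal errors $\varepsilon_{ij}$. Except in Theorem 4, we work in this limit. The error of a fit, on the same scale, is an array $v$ in the $p$-dimensional space $L$ of additive arrays. Its mean squared error is
$$M(v)=\|v\|^2/d .$$
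The maximum likelihood error is $H\varepsilon$, where $H$ projects onto $L$, and $M(H\varepsilon)\sim p/d$. The raw counts have mean squared error close to 1.

For a set $S$ of cells, let $y_S$ be the array $y$ with the entries outside $S$ set to zero. The least trimmed squares (LTS) criterion is
$$\mathrm{TS}(v)=\min_{|S|=q}\|(\varepsilon-v)_{S^c}\|^2 ,$$
where $q$ is $\lfloor (r-1)/2\rfloor$ or $\lfloor r/2\rfloor$. These are the values shown by Shane and Simonoff (2001) to give maximal breakdown.

Regard cells as edges joining rows to columns. Redrawing singular subsets produces a uniformly distributed spanning tree $T$, and the elemental fit $v^T\in L$ agrees with $\varepsilon$ on $T$. Let $T_1,\dots,T_K$ be independent uniform trees, independent of the data. Define
$$M_K^*=\min_{k\le K}M(v^{T_k}),$$
and let $M_K$ be the mean squared error of the fit with the smallest $\mathrm{TS}$. Ties may be broken arbitrarily. Every selection rule, including least median of squares, has error at least $M_K^*$.

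For a fixed table size, the least trimmed chi-squared (LTCS) and weighted logged LTS criteria of Shane and Simonoff converge to $\mathrm{TS}$ at each elemental fit. Theorems 2 and 3 therefore also hold for those estimators when $e$ grows sufficiently fast.

### 2.2 ACCURACY OF THE ESTIMATORS

Define
$$J=\inf\int \frac{f''(x)^2}{f(x)}\,dx ,$$
the infimum being over smooth positive densities with variance 1. For a probability measure $\pi$ on the line, put
$$I(\pi)=\sup_{u\in C_c^\infty}\int(2u''-u^2)\,d\pi .$$

**Lemma 1.** *(a) If $\operatorname{var}(\pi)\le V$, then $I(\pi)\ge J/V^2$.*

*(b) For any $V,\delta>0$ there are $\kappa>0$ and a density $g_0\in C_c^\infty$ such that $f=g_0*(\kappa e^{-\kappa|x|}/2)$ has mean 0, variance $V$, and $I(f)=\int f''^2/f\le J/V^2+\delta$.*

*(c) $4/3\le J\le2$.*

The first theorem gives the probability that a single elemental fit is unusually good.

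**Theorem 1.** *If $\ell\to\infty$ and $m/\ell^2\to\infty$, then*
$$\ln\Pr\{M(v^T)\le \ell\}\sim-2Jm/\ell^2 .$$
*The same relation holds, in probability, for the conditional probability given $\varepsilon$.*

The trimmed criterion is able to recognize such a fit.

**Lemma 2.** *With probability tending to one,*
$$\{\mathrm{TS}(v)-\mathrm{TS}(0)\}/d=M(v)+o(1)\{1+M(v)\}$$
*uniformly over all elemental fits $v$, and $M_K\le C(M_K^*+1/p)$ for every $K$.*

Together these give the main result.

**Theorem 2.** *If $K\to\infty$ and $\ln K=o(p)$, then both $M_K$ and $M_K^*$ equal*
$$\{1+o_P(1)\}\left\{\frac{2J\,rc}{(r+c)\ln K}\right\}^{1/2}.$$

Larger values of $K$ are handled by counting good trees.

**Lemma 3.** *If $n^{-1/2}\le\delta\le1$, then with probability tending to one at least $(\delta n/C)^n$ spanning trees satisfy $\max_{i,j}|v^T_{ij}|\le2\delta$.*

**Theorem 3.** *Fix $\delta_0>0$. If $\delta_0p\le\ln K\le\frac12p\ln p$, then $K^{2/p}M_K$ and $K^{2/p}M_K^*$ are bounded away from zero and infinity in probability.*

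Since $M_K^*$ decreases with $K$, it follows that $M_K\to0$ in probability if and only if $\ln K/p\to\infty$. The maximum likelihood order $1/p$ is reached if and only if $K\ge p^{p/2}e^{-O(p)}$. Up to a factor $e^{O(p)}$, this is the square root of the total number of nonsingular subsets.

The negative conclusions do not depend on clean data or equal cell probabilities.

**Corollary 1.** *The lower bounds on $M_K^*$ in Theorems 2 and 3 remain true when $\varepsilon$ is replaced by $\varepsilon+\varepsilon'$, where $\varepsilon'$ is any array independent of $\varepsilon$ and of the subsets.*

This covers outlying cells. It also covers arbitrary margins, with the unit of error set by the largest expected count.

### 2.3 BREAKDOWN

The usual reason for drawing many subsets is to find one that is free of outliers. Very few are needed for that purpose.

**Theorem 4.** *Let $3\le r\le c$, with no restriction on $c/r$, and suppose all counts are positive. Fix a set $S$ of at most $\lfloor(r-1)/2\rfloor$ cells. With probability at least $1-.81^K$ over the choice of subsets, the LTCS and unweighted logged LTS estimates computed from them remain bounded as the counts in $S$ range over all positive values.*

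This is the largest number of outlying cells that a log scale regression equivariant estimator can tolerate (Mili and Coakley 1996; Shane and Simonoff 2001). For $K=22$ the probability exceeds .99.

## 3. COMPUTATIONAL ISSUES

The loss in Theorem 2 is due entirely to the use of elemental fits. A *concentration step* (Rousseeuw and Van Driessen 2006) deletes the $q$ cells with the largest absolute residuals and refits the others by least squares.

**Theorem 5.** *With probability tending to one, every fit $\tilde v$ obtained from an arbitrary start by two concentration steps satisfies $\|\tilde v-H\varepsilon\|^2\le Cp/\ln p$. Hence $M(\tilde v)=\{1+o_P(1)\}p/d$. The same is true of the exact minimizer of $\mathrm{TS}$.*

A concentration step cannot increase the criterion, so it preserves the protection given to LTS by Theorem 4. A few dozen subsets followed by two steps thus provide both that protection and asymptotic efficiency on clean data. The subsets can be drawn without rejection by the algorithm of Wilson (1996).

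## 4. EXAMPLE

For a $50\times50$ table, the expected mean squared error of maximum likelihood is $99/2500\approx.04$. With $K=1{,}000$, the leading term in Theorem 2 lies between 3.1 and 3.9. Raising $K$ from 500 to 1,500 lowers this term by only 8%, and halving it requires replacing $K$ by $K^4$. Stability of the results under moderate changes in $K$ is therefore not evidence that the search has converged. These figures are evaluations of an asymptotic formula, not simulation results, and they say nothing about tables as small as $5\times5$.

## 5. CONCLUSION

In a large two-way table, a bounded number of random elemental subsets suffices for resistance to a given set of outliers, but more than exponentially many are needed for consistency. Below the exponential range, the error falls only as $(\ln K)^{-1/2}$, with the constant given in Theorem 2.

For least median criteria, unequal margins, and contaminated tables, only lower bounds on the error have been proved. The value of $J$ has not been found in closed form. Models with interactions, whose elemental subsets are no longer trees, remain to be studied.

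## APPENDIX

Write an elemental fit as $v_{ij}=x_i-x_j$, where rows and columns are distinct vertices and the first row has *label* $x=0$. Given the tree, labels change by independent standard normal amounts along its edges. Let $\mu$ and $\nu$ be the empirical distributions of the row and column labels, and let $\pi=(\mu+\nu)/2$. Writing $\mu(g)$ for $\int g\,d\mu$,
$$M=\mu(x^2)+\nu(x^2)-2\mu(x)\nu(x)\ge2\operatorname{var}(\pi).\tag{A.1}$$
By the matrix-tree theorem, the number of spanning forests of an $r'\times c'$ table rooted at $y$ given rows and $z$ given columns is
$$(yc'+zr'-yz)\,(r')^{c'-z-1}(c')^{r'-y-1}.\tag{A.2}$$
In particular, there are $r^{c-1}c^{r-1}$ spanning trees.

**Proof of Lemma 1:** For a smooth density $f$, integration by parts gives $\int(2u''-u^2)f=\int(2uf''-u^2f)$. Hence $I(f)\le\int_{f>0}f''^2/f$, with equality if $f>0$. The functional $I$ is convex and translation invariant, so convolution does not increase it. Also $I(\pi)\operatorname{var}(\pi)^2$ is scale invariant. Convolving $\pi$ with a narrow normal density proves (a).

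For (b), convolve a nearly optimal density with a narrow Laplace density. The result $f_1$ is smooth and satisfies $|f_1'|\le Cf_1$. If $\chi$ is a smooth cutoff and $g=f_1\chi(x/A)^4$, then on $\{g>0\}$
$$g''/\sqrt g=\chi(x/A)^2f_1''/\sqrt{f_1}+O(\sqrt{f_1}/A).$$
Take $A$ large, normalize $g$, convolve again with a narrow Laplace density, and adjust location and scale.

The normal density shows that $J\le2$. For $f$ as in (b), put $\psi=f'/f$. Integration by parts gives $f(\psi')=-f(\psi^2)$ and $f(\psi'\psi^2)=-f(\psi^4)/3$. Therefore
$$I(f)=f(\psi'^2)+\tfrac13f(\psi^4)\ge\tfrac43f(\psi^2)^2\ge\tfrac43V^{-2},$$
where the last step is the Cramér–Rao inequality. (Compare Bobkov 2024, theorem 1.3.) □

**Proof of Lemma 2:** Let $\sigma(S)$ be the operator norm of the submatrix $H_{SS}$. Suppose $S$ has at most $k_1$ cells in a row and $k_2$ in a column, with both values attained. Since $H$ is dominated by the sum of the row and column averaging projections,
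$$\sigma(S)\le k_1/c+k_2/r\le(|S|+1)/r .\tag{A.3}$$
For any array $y$ and any $v\in L$, we have $\|Hy_S\|^2\le\sigma(S)\|y_S\|^2$ and $\|v_S\|^2\le\sigma(S)\|v\|^2$.

With probability tending to one, $\max|\varepsilon_{ij}|\le3\sqrt{\ln n}$, $\|H\varepsilon\|^2\le2n$, and every row and column of $\varepsilon$ has mean square at most 2. Applying Cauchy–Schwarz in each row and column then gives $\|H\varepsilon_S\|^2\le4|S|$ for all $S$. Thus, uniformly over $|S|=q$ and $v\in L$,
$$\|(\varepsilon-v)_{S^c}\|^2=\|\varepsilon_{S^c}\|^2+\|v\|^2-\|v_S\|^2+O(\sqrt n\,\|v\|).\tag{A.4}$$
As $\sigma(S)\le2/3$, the difference $\mathrm{TS}(v)-\mathrm{TS}(0)$ lies between $\|v\|^2/3-C\sqrt n\|v\|$ and $\|v\|^2+C\sqrt n\|v\|$. This proves the second assertion.

For an elemental fit, let $D$ be the largest distance of a label from $\pi(x)$. Follow the tree from the extreme label to one on the other side of $\pi(x)$. The path has at least $D/(6\sqrt{\ln n})$ labels at distance $D/2$ or more from $\pi(x)$. By (A.1), $D^3\le CnM\sqrt{\ln n}$. Hence $\|v_S\|^2/d\le4qD^2/d=o(1)M^{2/3}$, and (A.4) gives the first assertion. □

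**Proof of Lemma 3:** Build a tree from the first row. Add columns and rows alternately until the rows are exhausted, and then add the remaining columns.

When a vertex is placed, inspect its cells with the unplaced vertices. Call such a cell *admissible* if using it would give the unplaced vertex a label in $[-\delta,\delta]$. Given the past, these cells are admissible independently, each with probability at least $\delta/10$. At each step, take the first unplaced vertex on the required side that has an admissible cell, and attach it by one of its admissible cells chosen uniformly.

While the other side has $k<n^{2/3}$ placed vertices, the step fails with probability at most $e^{-\delta r/20}$. By Chernoff's bound, with probability tending to one, every unplaced vertex has at least $\delta k/20$ admissible cells whenever $k\ge n^{2/3}$. Call the run successful if no step fails and these inequalities hold. The product of the numbers of choices in a successful run is at least $(\delta n/C)^n$.

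Given $\varepsilon$, the final tree determines the run, so each successful tree has probability at most $(\delta n/C)^{-n}$. With probability tending to one, the conditional probability of success exceeds $1/2$. The count follows. □

**Proof of Theorem 1:** Put $w=\ell^{1/2}$ and $R=m/w^4$; both tend to infinity. In this proof all labels are divided by $w$, so (A.1) gives $M/w^2$. Let $Pg(x)=\mathrm E\,g(x+\varepsilon_{11}/w)$. It suffices to prove an unconditional upper bound and a conditional lower bound. The other two bounds follow from Markov's inequality and from averaging.

*Upper bound.* Fix $u\in C_c^\infty$, let $\lambda=c/r$, and define
$$U_1=\frac cn\left\{-\frac u{w^2}+\frac{(c-r)u^2}{4nw^4}\right\},\qquad U_2=-\frac{r\,u}{nw^2},$$
$$s_1=\ln(1+U_1)-\lambda PU_2,\qquad s_2=\ln(1+U_2)-PU_1/\lambda .$$
By Taylor expansion, both $rs_1$ and $cs_2$ equal $R(2u''-u^2)/4+O(R/w^2)$ uniformly. Let $\Sigma$ be the sum of $s_1$ over row labels and $s_2$ over column labels. Then $\Sigma=R\,\pi(2u''-u^2)/2+o(R)$. We show that
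$$\mathrm E\,e^{\Sigma}\le CR^2.\tag{A.5}$$

Let $\mathbb G$ be the following branching random walk, started from one row at 0. A row has a Poisson$(\lambda)$ number of column children, a column has a Poisson$(1/\lambda)$ number of row children, and displacements have kernel $P$. Write $\mathrm{Po}(a;j)=e^{-a}a^j/j!$. Started from $y$ rows and $z$ columns, the process has $r'$ rows and $c'$ columns in total with probability
$$F=\frac{yc'+zr'-yz}{r'c'}\,\mathrm{Po}(\lambda r';c'-z)\,\mathrm{Po}(c'/\lambda;r'-y).$$
This follows from (A.2), because after random numbering of the vertices all such forests are equally likely. In particular, the event $\mathcal E$ that the total is $(r,c)$ has probability at least $1/(Cn^2)$, and given $\mathcal E$ the labels are those of $T$.

Generate children one vertex at a time, in order of birth, and put $k=\lceil w^4\rceil$. Define $\mathbb G'$ by changing the first $n-k$ steps only: multiply the intensity of row children by $1+U_1$ and that of column children by $1+U_2$. Suppose $y$ rows and $z$ columns are born but unexplored after these steps. Since $|s_i|\le C/w^4$ and $|U_i|\le C/w^2$, on $\mathcal E$ we have
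$$\ln(d\mathbb G'/d\mathbb G)\ge\Sigma-C-C(y+z)/w^2 .$$
Consequently
$$\mathbb G(e^\Sigma;\mathcal E)\le C\,\mathbb G'(\text{size}\ge n/2)\,\sup e^{C(y+z)/w^2}F,\tag{A.6}$$
where the supremum is over $r'+c'=k$, $y\le r'$ and $z\le c'$.

If $r'$ or $c'$ is less than a small fixed fraction of $k$, the more numerous type has far fewer children than expected, and $F\le e^{-k/C}$. Otherwise each Poisson factor $\mathrm{Po}(a;j)$ is at most $Ck^{-1/2}e^{-(a-j)^2/(Ck)}$. The two deviations satisfy
$$(\lambda r'-c'+z)+\lambda(c'/\lambda-r'+y)=z+\lambda y,$$
so $F\le C(y+z)k^{-2}e^{-(y+z)^2/(Ck)}$. In either case the supremum in (A.6) is at most $Ck^{-3/2}$.

The process $\mathbb G'$ is dominated by one with offspring means $\lambda^{\pm1}(1+C/w^2)$. For that process, the probability $\beta_j$ of surviving $2j$ generations satisfies $\beta_{j+1}\le(1+C/w^2)\beta_j-\beta_j^2/C$. It therefore survives $\lceil w^2\rceil$ generations with probability $O(w^{-2})$, and those generations have expected total size $O(w^2)$. Thus $\mathbb G'(\text{size}\ge n/2)\le C/w^2$. Dividing (A.6) by $\mathbb G(\mathcal E)$ gives $\mathrm Ee^\Sigma\le Cn^2w^{-8}$, which is (A.5).

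If $M\le w^2$, then $\operatorname{var}(\pi)\le1/2$, and at least half of the row labels lie within $\sqrt2$ of $\pi(x)$. By symmetry among the rows,
$$\Pr(M\le w^2)\le2\Pr(\pi\in\mathcal K),\qquad\mathcal K=\{\pi:\operatorname{var}(\pi)\le\tfrac12,\ |\pi(x)|\le\sqrt2\}.$$
The set $\mathcal K$ is weakly compact. By Lemma 1(a), for each $\delta>0$ it is covered by finitely many open sets of the form $\{\pi:\pi(2u''-u^2)>4J-\delta\}$. Markov's inequality and (A.5) give $\Pr(M\le w^2)\le\exp\{-2JR+o(R)\}$.

*Lower bound.* Fix $V<1/2$, take $f$ from Lemma 1(b), and now let $u=f''/f$. Since $f''=\kappa^2(f-g_0)$, the function $u$ is smooth and equals $\kappa^2$ outside a compact set. Also $f(u^2)=I(f)$. It is enough to show that, for every $\delta>0$, with probability tending to one,
$$\Pr(M\le w^2\mid\varepsilon)\ge\exp[-R\{I(f)/2+\delta\}].\tag{A.7}$$
We grow a wide generation at small cost and then favor parents according to their labels. Fix a small $\alpha>0$. Constants $C$ do not depend on $\alpha$, and $\Delta$ denotes quantities, independent of $r$, that tend to zero with $\alpha$.

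*Step 1: A semigroup.* For a Brownian motion $W$, let
$$Q_\tau g(x)=\mathrm E_x\left[g(W_\tau)\exp\left\{-\tfrac12\int_0^\tau u(W_s)\,ds\right\}\right].$$
This semigroup is symmetric and fixes $f$, so $Q_\tau1\ge f/\max f$. We claim that if $|g|\le C(1+x^2)$, then
$$|Q_\tau g|\le C(1+x^2),\qquad |Q_\tau\{g-f(g)\}|\le\zeta(\tau)(1+x^2),\tag{A.8}$$
where $\zeta$ is bounded and decreases to zero.

If $\varphi/f$ is bounded, then $Q_\tau\varphi(x)=f(x)\,\mathrm E_x(\varphi/f)(Z_\tau)$, where $Z$ is the diffusion with drift $f'/f$. This diffusion is positive recurrent, so the expectation converges to a constant, locally uniformly in $x$. Thus $Q_\tau\varphi$ converges uniformly to a multiple of $f$.

For general $g$, let $\Phi_s$ be the heat semigroup and use Duhamel's formula,
$$Q_\tau g=e^{-\kappa^2\tau/2}\Phi_\tau g+\tfrac12\int_0^\tau e^{-\kappa^2s/2}\,Q_{\tau-s}\{(\kappa^2-u)\Phi_sg\}\,ds .$$
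The function in braces is bounded by $C(1+s)f$. The integral is therefore bounded and converges uniformly to a multiple of $f$. Since $f(Q_\tau g)=f(g)$, the multiple is zero when $f(g)=0$. This proves (A.8).

*Step 2: A seed.* Let $s=\lceil n/w^6\rceil$, and consider the block formed by the first $s$ rows and $s-1$ columns. With probability tending to one, at least $(s/C)^{2(s-1)}$ of its spanning trees have all labels within $w^{-1/2}$ of zero. This follows from Lemma 3 with $\delta=1$ along subsequences where $s\to\infty$. When $s$ is bounded, every tree of the block qualifies with probability tending to one.

Condition $T$ to consist of such a seed tree together with a forest that is rooted at the seed rows and avoids the seed columns. By (A.2), this event has probability, given $\varepsilon$, at least
$$\{s/(Cn)\}^{2(s-1)}\ge(Cw^6)^{-2n/w^6}=e^{-o(R)}.$$
The forest is then uniform, and the errors outside the block have not been used.

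*Step 3: Generations.* The seed rows form generation 0. Let $a_t$ be the number of vertices of the forest, on the side of generation $t$, that are in no earlier generation. Let $a_t\rho_t$ be the size of generation $t$, so that $a_{t+2}=a_t(1-\rho_t)$. Let $\eta_t$ be the empirical distribution of its labels, and put $\gamma_t=\rho_t\eta_t$.

Given a positive function $G$, form the next generation as follows. One of the $a_{t+1}$ candidates, chosen uniformly, is attached to a uniformly chosen member of generation $t$. Each other candidate independently joins a given member with label $x$ with probability $G(x)/a_t$, and otherwise waits.

When $G=1$, a specified new generation of size $z'$ with specified parents has probability
$$\frac{z'}{a_t\rho_t\,a_{t+1}}\,a_t^{1-z'}(1-\rho_t)^{a_{t+1}-z'}.$$
This is the ratio of the forest counts (A.2) after and before the step. Hence $G=1$ generates the uniform forest.

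For any $G$, the new edges are chosen without looking at their errors. Suppose $G\le4$, $\rho_t\le1/8$, and $a_t,a_{t+1}$ are of order $n$. Conditionally on the past,
$$\mathrm E\gamma_{t+1}(g)=\gamma_t(GPg)+\frac{\eta_t(Pg)-\gamma_t(GPg)}{a_{t+1}},\qquad
\operatorname{var}\gamma_{t+1}(g)=O\!\left\{\frac{\gamma_t(Pg^2)}{n}\right\}.\tag{A.9}$$
The inequality $\ln(1+x)\le x$, applied to the waiting probability, bounds the relative entropy of the step with respect to $G=1$ by
$$a_{t+1}\left[\gamma_t(G\ln G-G+1)+2\rho_t\gamma_t\{(G-1)^2\}\right].\tag{A.10}$$

*Step 4: Growth.* Put $t_0=\lfloor\alpha w^2\rfloor$ and $b=\lceil w^6/n\rceil=o(w^2)$. Let $\mathcal A$ be the event that
$$\rho_t\le w^{-2}\ \text{ for all }t\le t_0,\qquad\alpha^2/C\le w^2\rho_{t_0}\le C\alpha^2 .$$
To bound its probability, use the constant weights $G_t=(t+b+1)^2/(t+b)^2$ for $t<t_0$, stopping if $\rho_t>w^{-2}$. Until then $a_t\ge n/C$.

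Let $Y_t=w^6\rho_t/(t+b)^2$ and $\iota_t=w^6/\{n(t+b)^2\}$. By (A.9), before stopping, the increment of $Y_t$ has conditional mean between $\iota_t/C$ and $C\iota_t$, and conditional variance at most $C\iota_tY_t$. Moreover $Y_0+\sum_{t<t_0}\iota_t$ lies between $1/C$ and $C$. The stopped process therefore has second moment at most $C$.

Stopping requires $Y_t>1/(4\alpha^2)$, so it has probability at most $C\alpha^4$. The stopped process thus has final mean at least $1/C$. The Paley–Zygmund and Chebyshev inequalities now show that $\mathcal A$ has probability at least $1/C$ under these weights.

By (A.10), the total relative entropy is at most $Cnt_0/w^6\le C\alpha R$. The inequality $\Pr(\mathcal A)\ge\exp\{-(\text{entropy}+\ln2)/\Pr'(\mathcal A)\}$, where $\Pr'$ is the weighted law, gives
$$\Pr(\mathcal A)\ge e^{-C(\alpha R+1)}$$
for the uniform forest.

Return to the uniform forest and condition on $\mathcal A$. This event involves only generation sizes and is independent of $\varepsilon$. A label in generation $t\le t_0$ is still a seed label plus an $N(0,t/w^2)$ variable. Hence $\eta_{t_0}(x^4)\le1$ except with probability $\Delta$. We assume this from now on, and put $\Gamma=w^2\gamma_{t_0}$.

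*Step 5: Selection.* For $t_0\le t<t_1=t_0+\lfloor\alpha^{-3}w^2\rfloor$, use
$$G_t=1-\theta_tu/w^2,$$
with $\theta_t=r/n$ when generation $t$ consists of rows and $\theta_t=c/n$ otherwise. Stop if $\rho_t>B/w^2$, and use $G=1$ after stopping or after $t_1$. Call the resulting law $\mathbb Q$. It changes the distribution of the tree given $\varepsilon$, but not the distribution of $\varepsilon$.

Before stopping, $a_t$ is of order $n$, with constants that depend on $\alpha$ and $B$. By (A.9), the stopped process $(1+C/w^2)^{-(t-t_0)}w^2\rho_t$ is a supermartingale apart from a total drift $O(w^4/n)=o(1)$. We can therefore fix $B$ so that stopping has probability at most $\alpha$. The remaining estimates are made on the event that it does not occur.

For $g\ge0$, the conditional mean of $\eta_{t+1}(g)$ is at most $(1+C/w^2)\eta_t(Pg)$. So $\mathrm E\eta_t(1+x^4)=O(1)$ for $t\le t_1$. Let $g$ be one of $1,x,x^2,u^2$, and write $\tau=(t-t_0)/w^2$. Then
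$$w^2\gamma_t(g)-\Gamma(Q_\tau g)\to0\quad\text{in }L^1,\text{ uniformly for }t_0\le t\le t_1.\tag{A.11}$$

To prove this, we use a standard telescoping argument for particle systems (Del Moral 2004). Put $g_t=g$ and $g_j=G_jPg_{j+1}$ for $j<t$, so that $|g_j|=O(1+x^2)$. By (A.9), the conditional means and the conditional variances of the increments of $w^2\gamma_j(g_j)$, stopped as above, each have expected absolute sum $O(w^4/n)=o(1)$. Hence $w^2\gamma_t(g)-\Gamma(g_{t_0})\to0$ in $L^1$. Finally, $g_{t_0}$ is the expectation defining $Q_\tau g$ with the exponential replaced by a product over times spaced $w^{-2}$ apart. Since $\theta_j+\theta_{j+1}=1$ and $u$ is bounded and Lipschitz, Riemann approximation gives $|g_{t_0}-Q_\tau g|=o(1)(1+x^2)$. This proves (A.11).

*Step 6: The error of the fit.* Consider either side of the table, of size $n_*\in\{r,c\}$. For its generations in $(t_0,t_1]$, put $\omega_t=a_t/(n_*w^2)\le w^{-2}$. By (A.11), the sum of $g$ over their labels, divided by $n_*$, is
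$$\sum_t\omega_t\Gamma(Q_\tau g)+o_P(1).$$
Now $\Gamma(Q_\tau1)\ge\Gamma(f)/\max f\ge\alpha^2/C$. Taking $g=1$ therefore gives $\sum\omega_t\le C\alpha^{-2}+o_P(1)$. Splitting the sum at $\tau=1/\alpha$ and using (A.8),
$$\left|\sum_t\omega_t\Gamma[Q_\tau\{g-f(g)\}]\right|\le C\alpha+C\zeta(1/\alpha)+o_P(1).$$
Up to terms $o_P(1)$, these generations thus contribute at most $V+\Delta$ to the average of $x^2$, at most $\Delta$ in absolute value to the average of $x$, and at most $I(f)+\Delta$ to the average of $u^2$.

The seed and the generations up to $t_0$ form a fraction at most $\alpha+o(1)$ of each side. Their labels have second moments at most $\alpha+o(1)$.

The vertices after $t_1$ form a fraction at most $\exp(-\sum\rho_t)$ of each side, where the sum is over that side's generations in $(t_0,t_1]$. By (A.11), this is at most $e^{-1/(C\alpha)}+o_P(1)$. These vertices lie in a uniform forest rooted at generation $t_1$. By symmetry, the root of each is uniform in that generation. Its distance from the root is the length of a loop-erased random walk (Wilson 1996), and so has mean at most $2/\rho_{t_1}$. Its label therefore has conditional second moment at most
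$$\eta_{t_1}(x^2)+2/(w^2\rho_{t_1})\le C\alpha^{-2},$$
with probability tending to one, by (A.8) and (A.11).

By the Markov and Cauchy–Schwarz inequalities, the early and late vertices contribute at most $\Delta$ to the averages of $x^2$ and $|x|$, except with probability $\Delta$. Thus (A.1) gives
$$M/w^2\le2V+\Delta<1$$
with $\mathbb Q$-probability at least $1-\Delta$, once $\alpha$ is small and $r$ is large.

*Step 7: The cost.* The log likelihood ratio for Step 5 is the sum of the conditional relative entropies plus a martingale of variance $O(\sum n\rho_t/w^4)=O(R)$. By (A.10), it is at most
$$\{1+o(1)\}\sum_{t_0\le t<t_1}\frac{\theta_t^2}{2w^4}\,a_{t+1}\gamma_t(u^2)+o_P(R).$$
By (A.11) and the continuity of $Q_\tau u^2$ in $\tau$, we may replace $\gamma_t$ by $\gamma_{t+1}$ at a cost $o_P(R)$. Step 6 then bounds the expression by
$$\frac{cr^2+rc^2}{2n^2w^4}\{I(f)+\Delta\}+o_P(R)=\frac R2\{I(f)+\Delta\}+o_P(R).$$

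Let $\mathcal B$ be the event that $M\le w^2$ and the log likelihood ratio is at most $R\{I(f)/2+\Delta\}$. We have shown that $\mathbb Q(\mathcal B)\ge1-\Delta$. Since $\mathbb Q$ preserves the law of $\varepsilon$, it follows that $\mathbb Q(\mathcal B\mid\varepsilon)\ge1/2$ with probability at least $1-2\Delta$. For such $\varepsilon$, outside the exceptional event of Step 2, undoing the change of measure and the two conditionings gives
$$\Pr(M\le w^2\mid\varepsilon)\ge\tfrac12\exp[-o(R)-C\alpha R-R\{I(f)/2+\Delta\}].$$
As $\alpha$ is arbitrary, (A.7) follows. Letting $V\uparrow1/2$ and $I(f)\to4J$ completes the proof. □

**Proof of Theorem 2:** Apply Theorem 1 with $\ell=b(2Jm/\ln K)^{1/2}$ for a constant $b$. If $b<1$, then $K\Pr(M\le\ell)\to0$, so $\Pr(M_K^*\le\ell)\to0$. If $b>1$, then $K\Pr(M\le\ell\mid\varepsilon)\to\infty$ in probability. The trees are independent given $\varepsilon$, so $\Pr(M_K^*\le\ell)\to1$. Since $M_K^*\to\infty$, Lemma 2 gives $M_K/M_K^*\to1$. □

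**Proof of Theorem 3:** Given $T$, the $p$ free labels are a linear function of $p$ errors, with determinant $\pm1$. Their density is therefore at most 1. By (A.1), the event $M\le\ell$ confines the centered labels to a $p$-dimensional ball of radius $(c\ell)^{1/2}$. Hence
$$\Pr(M\le\ell)\le(C\ell)^{p/2},$$
and a union bound gives $M_K^*\ge K^{-2/p}/(2C)$ with probability tending to one.

For the upper bound, take $C\ge1$ from Lemma 3 and put $\delta=2CK^{-1/p}$. Suppose $\delta\le1$. There are at most $n^n$ trees, so a fraction at least $(\delta/C)^n$ of them have $M\le4\delta^2$. Since $K(\delta/C)^n=2^nK^{-1/p}\to\infty$, one of these is drawn with probability tending to one.

If $\delta>1$, we need only $M_K^*=O_P(1)$. For $\ell\to\infty$ arbitrarily slowly, Theorem 1 gives $\Pr(M\le\ell\mid\varepsilon)=e^{-o_P(p)}$. As $K\ge e^{\delta_0p}$, this suffices.

Lemma 2 transfers the upper bound to $M_K$, because $K^{-2/p}\ge1/p$. □

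**Proof of Corollary 1:** Given $T$, the event $M(v^T)\le\ell$ is a symmetric convex set of error arrays. By the inequality of Anderson (1955), a shift cannot increase its probability under a centered normal law. Condition on $T$ and $\varepsilon'$, and repeat the union bounds above. □

**Proof of Theorem 4:** Every nonsingular elemental design matrix has the same absolute determinant. By the Cauchy–Binet formula, a uniform tree therefore avoids $S$ with probability $\det(\mathrm{Id}-H_{SS})$. The eigenvalues of $H_{SS}$ lie in $[0,2/3]$ by (A.3), and their sum is $|S|p/d\le1$. By concavity of $\ln(1-x)$, the determinant is at least $3^{-3/2}>.19$.

If some sampled tree avoids $S$, its criterion is bounded, because $q\ge|S|$. The criterion of the selected fit is then also bounded. Its fitted logged counts are therefore bounded on all untrimmed cells outside $S$. At most $q+|S|\le r-1$ cells are excluded, and deleting fewer than $r$ cells cannot disconnect the table. The remaining cells contain a spanning tree, so the whole fit is bounded. □

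**Proof of Theorem 5:** Work on the event used in Lemma 2. The least squares fit that omits $S$ satisfies
$$v=H\varepsilon-H\varepsilon_S+Hv_S,\qquad\|Hv_S\|\le\sigma(S)\|v\|.\tag{A.12}$$
For any $S$ of size $q$ it follows that $\|v\|\le C\sqrt n$.

Let $S$ be the set trimmed at the second step, and let $S_0$ contain the $q$ largest values of $\varepsilon_{ij}^2$. Applying (A.4) to the fit from the first step gives
$$\|\varepsilon_S\|^2\ge\|\varepsilon_{S_0}\|^2-Cn .$$
With probability tending to one, every cell of $S_0$ has $\varepsilon_{ij}^2\ge1.5\ln n$, and no row or column has more than $2\sqrt n$ cells with $\varepsilon_{ij}^2\ge\ln n$.

Split $S$ into $S_1$, where $\varepsilon_{ij}^2<\ln n$, and the remainder $S_2$. Each cell of $S_1$ lowers $\|\varepsilon_S\|^2$ by at least $.5\ln n$ relative to $S_0$, so $|S_1|\le Cn/\ln n$. Then (A.3) gives $\sigma(S)\le C/\ln n$ and $\sigma(S_2)\le Cn^{-1/2}$. Also
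$$\|H\varepsilon_{S_1}\|^2\le4|S_1|,\qquad\|H\varepsilon_{S_2}\|^2\le C\sqrt n\ln n .$$
Substitution in (A.12) proves the bound. The statement about $M$ follows because $\|H\varepsilon\|^2$ is chi-squared on $p$ degrees of freedom. An exact minimizer of $\mathrm{TS}$ is unchanged by a concentration step, so it is covered as well. □
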